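\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof for Stochastic Non-Smooth Non-Convex Optimization\\
with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Liu, Wan, Ye, and Lui:
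under decision-dependent sampling, $\gO(d^2\delta^{-3}\epsilon^{-3})$ noisy
function values suffice to find a $(\delta,\epsilon)$-Goldstein stationary point
of a Lipschitz function, with either two queries or one query per iteration.
The proof covers their algorithm with their parameters and recovers every term
of their bounds. It uses neither concentration of measure nor the spectral gap
of the sphere. The two-point estimator is bounded by integrating along a random
half circle, and the one-point estimator by the triangle inequality. The rates
for smooth and Hessian-Lipschitz objectives follow in a few more lines.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{align}\label{prob:main}
  \min_{x\in\R^d} f(x)\triangleq \E_{\xi\sim\Xi(x)}[F(x;\xi)],
\end{align}
in which the law $\Xi(x)$ of the data reacts to the decision $x$, as in
performative prediction~\cite{perdomo}. The function $f$ is Lipschitz but need
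not be smooth or convex. Since the map $x\mapsto\Xi(x)$ is unknown, an algorithm
sees $f$ only through a stochastic zeroth-order oracle (SZO).

\begin{asm}\label{asm:oracle}
A query at $x$ draws a fresh sample $\xi\sim\Xi(x)$ and returns $F(x;\xi)$.
Given $x$ and all earlier randomness, this answer has mean $f(x)$ and variance
at most $\sigma^2$.
\end{asm}

For smooth $f$, Hikima and Takeda~\cite{hikima} find an $\epsilon$-stationary
point of~\eqref{prob:main} with $\gO(d^2\epsilon^{-6})$ queries. For non-smooth
$f$, the usual target is Goldstein stationarity~\cite{goldstein,zhang20}. Liu,
Wan, Ye, and Lui~\cite[Theorem~3.1]{liu} reach it with
$\gO(d^2\delta^{-3}\epsilon^{-3})$ queries. Their method, ZO-O2NC, runs the
online-to-non-convex conversion (O2NC) of Cutkosky, Mehta, and
Orabona~\cite{cutkosky} on a smoothed objective, as Kornowski and
Shamir~\cite{kornowski} did for a fixed distribution. It estimates gradients
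either from two symmetric queries or from the one-point residual feedback of
Zhang et al.~\cite{zhang22}.

The deepest ingredient of that proof is the second moment of the estimators.
Following Shamir~\cite{shamir} and Lin, Zheng, and Jordan~\cite{lin}, Liu et
al.\ quote the concentration inequality for Lipschitz functions on the sphere
and integrate its tail. For the one-point estimator they add a variance
decomposition around two spherical means. The shortest alternative we know is
that of Akhavan et al.~\cite[Lemma~7]{akhavan}, recently used by Dorn et
al.~\cite{dorn}. It treats the two-point estimator by quoting the Poincar\'e
inequality, that is, the first nonzero eigenvalue of the spherical Laplacian.
Both routes import a theorem about high-dimensional spheres, which raises a
question.

\medskip
\textit{Can the full guarantee of ZO-O2NC be proved briefly from calculus alone?}
\medskip

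We show that it can. Table~\ref{tbl:compare} compares the proofs, and our
contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:estimators}, we bound the two-point estimator by
joining its two query points with a random half circle. The factor $1/d$ comes
from Bessel's inequality. We also show that the one-point bound required
in~\cite{liu} needs no variance estimate on the sphere at all.
\item In Section~\ref{sec:convergence}, we deduce the theorem of~\cite{liu} for
a range of parameters that contains theirs. As a by-product, we bring the
one-point complexity down to the two-point complexity in every term.
\item In Section~\ref{sec:smooth}, we recover both smooth rates from the same
identity that gives Goldstein stationarity.
\end{itemize}

\begin{table}[t]
\centering
\caption{What each analysis relies on. The first two rows concern other problem
classes.}
\label{tbl:compare}
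\small
\begin{tabular}{llll}
\toprule
Analysis & Two-point moment & One-point moment & O2NC step\\
\midrule
Kornowski and Shamir~\cite{kornowski} & concentration & -- & quoted\\
Akhavan et al.~\cite{akhavan}, Dorn et al.~\cite{dorn} & spectral gap & -- & --\\
Liu et al.~\cite{liu} & concentration & concentration & quoted\\
\midrule
This paper & integral along an arc & triangle inequality & proved\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Origin of the ideas.}
The arc argument is a spherical form of the rotation argument of Maurey and
Pisier for Gaussian measures~\cite{pisier}, which Bobkov and
Volzone~\cite{bobkov} extended to other rotation-invariant laws. The inequality
it yields is known, and the Poincar\'e inequality gives it with a better
constant. Our proof of the O2NC step condenses the argument of~\cite{cutkosky}
together with Zinkevich's telescoping sum~\cite{zinkevich}, and we claim no
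novelty for it. Beyond elementary calculus and probability, we use only
Rademacher's theorem and the divergence theorem on a ball, both stated in
Appendix~\ref{app:smoothing}.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $\B(x,r)$ for the closed ball of
radius $r$ about $x$, and $\Sph$ for the unit sphere. The letters $w$ and $u$
always denote uniform random points of $\B(0,1)$ and $\Sph$, respectively.

\begin{asm}\label{asm:f}
The function $f$ is $L$-Lipschitz on $\R^d$ for some $L>0$, and
$f^*\triangleq\inf f>-\infty$.
\end{asm}

\begin{dfn}[Goldstein stationarity]
The Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of
gradients $\nabla f(x_n)$ along points of differentiability $x_n\to x$. Put
$\partial_\delta f(x)\triangleq
\operatorname{conv}\bigcup_{y\in\B(x,\delta)}\partial f(y)$.
We call $x$ a $(\delta,\epsilon)$-Goldstein stationary point when
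$\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.
\end{dfn}

As in~\cite{liu}, a random output is required to meet a stationarity bound in
expectation.

\subsection{Randomized Smoothing}

Let $f_\delta(x)\triangleq\E[f(x+\delta w)]$. The facts below are standard, and
the last expression in~\eqref{eq:grad} is the one used by Flaxman, Kalai, and
McMahan~\cite{flaxman}.

\begin{prop}\label{prop:smoothing}
Under Assumption~\ref{asm:f}, the function $f_\delta$ is $L$-Lipschitz and
satisfies $f_\delta\ge f^*$ and $|f_\delta-f|\le\delta L$. It is continuously
differentiable, with
\begin{align}\label{eq:grad}
  \nabla f_\delta(x)=\E[\nabla f(x+\delta w)]=\frac d\delta\,\E[f(x+\delta u)\,u].
\end{align}
\end{prop}

\subsection{The Online-To-Non-Convex Conversion}

Algorithm~\ref{alg:o2nc} divides time into blocks
$I_k\triangleq\{(k-1)M+1,\dots,kM\}$. We set
\begin{align*}
  \bar y_k\triangleq\frac1M\sum_{t\in I_k}y_t,\qquad
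  \bar g_k\triangleq\frac1M\sum_{t\in I_k}\nabla f_\delta(y_t),\qquad
  \gamma\triangleq f(x_0)-f^*.
\end{align*}

\begin{algorithm}[ht]
\caption{O2NC on $f_\delta$ \cite{cutkosky,kornowski,liu}}\label{alg:o2nc}
\begin{algorithmic}[1]
\State \textbf{Input:} radius $\delta>0$, positive integers $M$ and $K$, stepsize $\eta>0$
\State $D=\delta/M$, \ $T=KM$, \ $x_0=y_0=0$
\For{$k=1,\dots,K$}
  \State Reset $\Delta_{(k-1)M+1}=0$
  \For{$t\in I_k$ in increasing order}
    \State Draw $s_t$ uniformly from $[0,1]$; set $y_t=x_{t-1}+s_t\Delta_t$ and $x_t=x_{t-1}+\Delta_t$
    \State Form an estimate $g_t$ of $\nabla f_\delta(y_t)$
    \State Let $\Delta_{t+1}$ be the projection of $\Delta_t-\eta g_t$ onto $\B(0,D)$
  \EndFor
\EndFor
\State \textbf{Output:} $\bar y_{k_{\rm out}}$, with $k_{\rm out}$ uniform on $\{1,\dots,K\}$
\end{algorithmic}
\end{algorithm}

The point $y_t$ lies on the $t$-th edge of the polygonal path $x_0,x_1,\dots$,
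and every edge has length at most $D$. In particular, the points of one block
are within $MD=\delta$ of each other. Hence
\begin{align}\label{eq:geometry}
  \norm{y_t-y_{t-1}}\le 2\delta/M
  \qquad\text{and}\qquad
  \norm{y_t-\bar y_k}\le\delta
  \qquad\text{for } t\in I_k.
\end{align}
Let $\F_{t-1}$ be generated by everything drawn before the construction of
$g_t$ begins, including $s_t$.

\begin{thm}[after \cite{cutkosky}]\label{thm:o2nc}
Let Assumption~\ref{asm:f} hold and let $G>0$. If
$\E[g_t\mid\F_{t-1}]=\nabla f_\delta(y_t)$ and $\E\norm{g_t}^2\le G^2$ for all
$t$, then Algorithm~\ref{alg:o2nc} with $\eta=D/(G\sqrt M)$ satisfies
\begin{align*}
  \E\norm{\bar g_{k_{\rm out}}}\le\frac{\gamma+\delta L}{\delta K}+\frac{2G}{\sqrt M}.
\end{align*}
\end{thm}

\section{Zeroth-Order O2NC without Concentration of Measure}\label{sec:zo}

We first check the two hypotheses of Theorem~\ref{thm:o2nc} for the estimators
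of~\cite{liu} (Section~\ref{sec:estimators}), and then count queries
(Section~\ref{sec:convergence}).

\subsection{Zeroth-Order Gradient Estimators}\label{sec:estimators}

At step $t$, draw a fresh uniform $u_t\in\Sph$ and let $h_t$ be the oracle's
answer at $y_t+\delta u_t$. ZO-O2NC is Algorithm~\ref{alg:o2nc} with one of the
choices
\begin{align*}
  g_t=\frac d{2\delta}(h_t-h_t^-)\,u_t\quad\text{[Option I]},\qquad\qquad
  g_t=\frac d{\delta}(h_t-h_{t-1})\,u_t\quad\text{[Option II]}.
\end{align*}
In Option~I, $h_t^-$ is the answer to a second query, at $y_t-\delta u_t$.
Option~II reuses the previous answer and starts with one extra query for $h_0$.
The two options therefore make $2T$ and $T+1$ queries.

The Lipschitz condition bounds the squared difference of two values of $f$ on a
sphere of radius $\delta$ by $4\delta^2L^2$. For Option~I we must gain a factor
of order $d$. To do so, we travel between the two points along the sphere. At
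each point of a randomly rotated arc, the direction of travel is uniform in a
tangent space of dimension $d-1$. On average it therefore captures at most a
fraction $1/(d-1)$ of the squared gradient.

\begin{lem}\label{lem:arc}
Let $f$ be $L$-Lipschitz and let $Q$ be a uniformly random orthogonal
$d\times d$ matrix. For all $y\in\R^d$ and $a,b\in\Sph$,
\begin{align*}
  \E\big[(f(y+\delta Qa)-f(y+\delta Qb))^2\big]\le\frac{14\,\delta^2L^2}{d}.
\end{align*}
\end{lem}

The next lemma treats both estimators. Only its Option~I bound uses
Lemma~\ref{lem:arc}.

\begin{lem}\label{lem:moments}
Under Assumptions~\ref{asm:oracle} and~\ref{asm:f}, both options satisfy
$\E[g_t\mid\F_{t-1}]=\nabla f_\delta(y_t)$ and $\E\norm{g_t}^2\le V$, where
\begin{align*}
  V\triangleq\frac{d^2\sigma^2}{2\delta^2}+4dL^2\quad\text{for Option I},\qquad
  V\triangleq\frac{6d^2\sigma^2}{\delta^2}+48d^2L^2\quad\text{for Option II}.
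\end{align*}
\end{lem}

\subsection{The Convergence Analysis of ZO-O2NC}\label{sec:convergence}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:oracle} and~\ref{asm:f} hold and let
$\delta,\epsilon>0$. Fix an option, take any $G\ge\sqrt V$, and run ZO-O2NC with
\begin{align*}
  M=\left\lceil\frac{16G^2}{\epsilon^2}\right\rceil,\qquad
  \eta=\frac D{G\sqrt M},\qquad
  K=\left\lceil\frac{2(\gamma+\delta L)}{\delta\epsilon}\right\rceil.
\end{align*}
Then
\begin{align}\label{eq:main}
  \E\big[\operatorname{dist}(0,\partial_{2\delta}f(\bar y_{k_{\rm out}}))\big]
  \le\E\norm{\bar g_{k_{\rm out}}}\le\epsilon.
\end{align}
Thus the run with $\delta/2$ in place of $\delta$ finds a
$(\delta,\epsilon)$-Goldstein stationary point. If $G^2=\gO(V)$ and
$\epsilon\le L$, the number of queries in either run is as follows.
\begin{enumerate}
\item[(a)] For Option I,
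\[
  2T=\gO\big(d^2\gamma\sigma^2\delta^{-3}\epsilon^{-3}
  +d^2L\sigma^2\delta^{-2}\epsilon^{-3}
  +dL^2\gamma\delta^{-1}\epsilon^{-3}+dL^3\epsilon^{-3}\big).
\]
\item[(b)] For Option II,
\[
  T+1=\gO\big(d^2\gamma\sigma^2\delta^{-3}\epsilon^{-3}
  +d^2L\sigma^2\delta^{-2}\epsilon^{-3}
  +d^2L^2\gamma\delta^{-1}\epsilon^{-3}+d^2L^3\epsilon^{-3}\big).
\]
\end{enumerate}
If $\epsilon>L$, every point is $(\delta,\epsilon)$-Goldstein stationary and no
query is needed.
\end{thm}

\begin{rmk}
Theorem~3.1 of~\cite{liu} is the case
$G^2=d^2\sigma^2/(2\delta^2)+16\sqrt{2\pi}\,dL^2$ for Option~I and
$G^2=6d^2\sigma^2/\delta^2+385d^2L^2$ for Option~II. Both values lie between $V$
and $11V$. The proof in~\cite{liu} halves the radius in the same way.
\end{rmk}

Applying Lemma~\ref{lem:arc} to Option~II as well removes the gap between (a)
and (b). This refinement plays no part in the proof of Theorem~\ref{thm:main}.

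\begin{cor}\label{cor:onepoint}
Let Assumptions~\ref{asm:oracle} and~\ref{asm:f} hold and let $\epsilon\le L$.
For Option II, the bound~\eqref{eq:main} also holds with
$G^2=6d^2\sigma^2/\delta^2+54dL^2$. The number of queries then obeys the bound
in Theorem~\ref{thm:main}(a).
\end{cor}

Up to constants, one can also obtain this corollary from
\cite[Lemma~3.2]{liu} by keeping a factor $M^{-2}$ that is discarded in the
proof of \cite[Lemma~3.3]{liu}. Ye and Chang~\cite{ye} showed earlier that
residual feedback attains linear dependence on $d$ for noiseless convex or
smooth problems.

\section{Extension to Smooth Objectives}\label{sec:smooth}

The proof of Theorem~\ref{thm:main} writes $\bar g_k$ as the mean of $\nabla f$
at a random point centered at $\bar y_k$. A single Taylor expansion of that mean
recovers Theorems~4.1 and~4.2 of~\cite{liu}; compare
\cite[Propositions~14 and~15]{cutkosky}.

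\begin{thm}\label{thm:smooth}
Let Assumptions~\ref{asm:oracle} and~\ref{asm:f} hold. With either option,
ZO-O2NC achieves $\E\norm{\nabla f(\bar y_{k_{\rm out}})}\le\epsilon$ using
\begin{enumerate}
\item[(a)] $\gO(d^2\epsilon^{-6})$ queries if $\nabla f$ is $L_g$-Lipschitz and
$\delta=\epsilon/(4L_g)$;
\item[(b)] $\gO(d^2\epsilon^{-9/2})$ queries if $\nabla^2f$ is $L_H$-Lipschitz
and $\delta=\sqrt{\epsilon/(2L_H)}$.
\end{enumerate}
Here $\epsilon\le L$, and the constants depend on $\gamma$, $\sigma$, $L$, and
$L_g$ or $L_H$.
\end{thm}

\section{Conclusions and Future Work}

The guarantee of ZO-O2NC comes from integrating a gradient along two kinds of
path. The segments between iterates give the descent, and the half circles
between antipodal queries give the dependence on the dimension. Decision
dependence enters only through the mean and variance of each answer. A natural
next step is to combine these estimates with the constrained conversion of
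Buzaglo and Kornowski~\cite{buzaglo}.

\appendix

\section{The Proofs for Section~\ref{sec:prelim}}

\subsection{The Proof of Proposition~\ref{prop:smoothing}}\label{app:smoothing}

We use two textbook facts about a Lipschitz function $\psi$ on
$\R^d$~\cite{evans}. It is differentiable almost everywhere (Rademacher's
theorem), and $\int_{\B(0,1)}\nabla\psi(v)\,dv=\int_{\Sph}\psi(v)\,v\,dS(v)$
(the divergence theorem).

\begin{proof}
The first three claims follow by averaging over $w$. Difference quotients of $f$
are bounded by $L$, so dominated convergence shows that the partial derivatives
of $f_\delta$ exist and form the vector $\E[\nabla f(x+\delta w)]$. The second
equality in~\eqref{eq:grad} is the divergence theorem for
$\psi(v)=f(x+\delta v)$, since the area of $\Sph$ is $d$ times the volume of
$\B(0,1)$. The right side of~\eqref{eq:grad} is continuous in $x$, so $f_\delta$
is $C^1$.
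\end{proof}

\subsection{The Proof of Theorem~\ref{thm:o2nc}}

\begin{proof}
Fix a block and let all sums run over $t\in I_k$. Put $S=\sum g_t$. For each
outcome, choose $v$ with $\norm v=D$ and $\inner Sv=-D\norm S$. Projecting onto
$\B(0,D)$ does not increase the distance to $v$, so
\begin{align*}
  \norm{\Delta_{t+1}-v}^2\le
  \norm{\Delta_t-v}^2-2\eta\inner{g_t}{\Delta_t-v}+\eta^2\norm{g_t}^2,
\end{align*}
where $\Delta_{kM+1}$ denotes the value before the reset. The block starts from
$\Delta=0$, so summing gives
\begin{align}\label{eq:block}
  2\eta D\norm S\le D^2+\eta^2\sum\norm{g_t}^2-2\eta\sum\inner{g_t}{\Delta_t}.
\end{align}
Conditioning on $\F_{t-1}$ and then integrating over $s_t$, we have
\begin{align*}
  \E\inner{g_t}{\Delta_t}
  =\E\int_0^1\inner{\nabla f_\delta(x_{t-1}+s\Delta_t)}{\Delta_t}\,ds
  =\E[f_\delta(x_t)-f_\delta(x_{t-1})].
\end{align*}
Since $\eta^2MG^2=D^2$, the expectation of~\eqref{eq:block} yields
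\begin{align*}
  \E\norm S\le G\sqrt M+\frac1D\,\E[f_\delta(x_{(k-1)M})-f_\delta(x_{kM})].
\end{align*}
The errors $g_t-\nabla f_\delta(y_t)$ are martingale differences with second
moments at most $G^2$, so $\E\norm{S-M\bar g_k}\le G\sqrt M$. Add the last two
bounds and divide by $M$, using $DM=\delta$:
\begin{align*}
  \E\norm{\bar g_k}\le\frac{2G}{\sqrt M}
  +\frac1\delta\,\E[f_\delta(x_{(k-1)M})-f_\delta(x_{kM})].
\end{align*}
Now average over $k$ and use $f_\delta(x_0)-f_\delta(x_T)\le\gamma+\delta L$.
\end{proof}

\section{The Proofs for Section~\ref{sec:zo}}

\subsection{The Proof of Lemma~\ref{lem:arc}}

\begin{proof}
Call the left side $X$. The Lipschitz condition gives $X\le4\delta^2L^2$. We
show that $(d-1)X\le\pi^2\delta^2L^2$; adding the two bounds proves the lemma,
as $4+\pi^2<14$. We may assume $d\ge2$. We may also assume that $f$ is $C^1$,
by replacing it with $f_r$ and letting $r\to0$
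(Proposition~\ref{prop:smoothing}).

Put $\phi(v)=f(y+\delta v)$, so that $\norm{\nabla\phi}\le\delta L$. Let
$c:[0,\alpha]\to\Sph$, with $\alpha\le\pi$, be a unit-speed great-circle arc
from $a$ to $b$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:arc}
  X=\E\Big[\Big(\int_0^\alpha\inner{\nabla\phi(Qc)}{Qc'}\,d\theta\Big)^2\Big]
  \le\pi\int_0^\alpha\E\big[\inner{\nabla\phi(Qc)}{Qc'}^2\big]\,d\theta.
\end{align}
For each $\theta$, the vectors $c$ and $c'$ are orthonormal. Since $QR$ has the
law of $Q$ for every fixed orthogonal $R$, the pair $(Qc,Qc')$ has the law of
$(q_1,q_j)$ for each $j\ge2$, where $q_1,\dots,q_d$ are the columns of $Q$.
Summing over $j$ and using Bessel's inequality,
\begin{align*}
  (d-1)\,\E\big[\inner{\nabla\phi(Qc)}{Qc'}^2\big]
  =\E\sum_{j=2}^d\inner{\nabla\phi(q_1)}{q_j}^2\le\delta^2L^2.
\end{align*}
Inserting this in~\eqref{eq:arc} gives $(d-1)X\le\pi^2\delta^2L^2$.
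\end{proof}

\subsection{The Proof of Lemma~\ref{lem:moments}}

\begin{proof}
By Assumption~\ref{asm:oracle} and~\eqref{eq:grad}, the vectors
$\frac d\delta h_tu_t$ and $\frac d\delta h_t^-(-u_t)$ both have mean
$\nabla f_\delta(y_t)$ given $\F_{t-1}$. Option~I is their average. Option~II
differs from the first by $\frac d\delta h_{t-1}u_t$, which has conditional mean
zero because $h_{t-1}$ is $\F_{t-1}$-measurable.

\textbf{Option I.} Given $\F_{t-1}$ and $u_t$, the two oracle errors are
centered and uncorrelated. Lemma~\ref{lem:arc} with $y=y_t$ and $b=-a$, applied
conditionally on $\F_{t-1}$, gives
\begin{align*}
  \E\norm{g_t}^2=\frac{d^2}{4\delta^2}\,\E[(h_t-h_t^-)^2]
  \le\frac{d^2}{4\delta^2}\Big(2\sigma^2+\frac{14\delta^2L^2}d\Big)\le V.
\end{align*}

\textbf{Option II.} By~\eqref{eq:geometry}, consecutive query points are at most
$4\delta$ apart. So $h_t-h_{t-1}$ is a difference of two oracle errors plus a
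term of size at most $4\delta L$. The triangle inequality in $L^2$ and the
inequality $(p+q)^2\le\frac32p^2+3q^2$ give
\[
  \E\norm{g_t}^2\le\frac{d^2}{\delta^2}(2\sigma+4\delta L)^2\le V. \qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}

\begin{proof}
Theorem~\ref{thm:o2nc} applies by Lemma~\ref{lem:moments}, and the choices of
$K$ and $M$ make each of its two terms at most $\epsilon/2$. This is the second
inequality in~\eqref{eq:main}.

For the first, which is a form of \cite[Theorem~3.1]{lin} and
\cite[Lemma~4]{kornowski}, fix the trajectory and a block. Let
$z=y_J+\delta w$, where $J$ is uniform on $I_k$ and independent of $w$.
By~\eqref{eq:grad} and~\eqref{eq:geometry},
\begin{align}\label{eq:certificate}
  \bar g_k=\E_z[\nabla f(z)],\qquad \norm{z-\bar y_k}\le2\delta.
\end{align}
Almost surely $\nabla f(z)$ lies in the convex set
$\partial_{2\delta}f(\bar y_k)$, so its mean lies in the closure of that set.
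Hence $\operatorname{dist}(0,\partial_{2\delta}f(\bar y_k))\le\norm{\bar g_k}$.

If $\epsilon\le L$, both ceilings have arguments at least $1$, so
$T=KM\le128\,G^2(\gamma+\delta L)\delta^{-1}\epsilon^{-3}$. Substituting
$G^2=\gO(V)$ gives (a) and (b), and halving $\delta$ changes only absolute
constants. The claim for $\epsilon>L$ holds because every Clarke subgradient has
norm at most $L$.
\end{proof}

\subsection{The Proof of Corollary~\ref{cor:onepoint}}

\begin{proof}
The spherical mean $m(y)=\E[f(y+\delta u)]$ is $L$-Lipschitz. Averaging
Lemma~\ref{lem:arc} over independent uniform $a$ and $b$ shows that
$f(y+\delta u)$ has variance at most $7\delta^2L^2/d$. Hence
$\E[(h_t-m(y_t))^2]\le\sigma^2+7\delta^2L^2/d$ for every $t\ge0$. Since
$\epsilon\le L$, we have $M\ge d$, and~\eqref{eq:geometry} gives
$|m(y_t)-m(y_{t-1})|\le2\delta L/d$. The triangle inequality in $L^2$ now gives
\begin{align*}
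  \E\norm{g_t}^2
  \le\frac{d^2}{\delta^2}\Big(2\sqrt{\sigma^2+7\delta^2L^2/d}+\frac{2\delta L}d\Big)^2
  \le\frac{6d^2\sigma^2}{\delta^2}+42dL^2+12L^2\le G^2.
\end{align*}
The proof of Theorem~\ref{thm:main} applies with this moment bound.
\end{proof}

\section{The Proof for Section~\ref{sec:smooth}}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $z$ be as in~\eqref{eq:certificate}. In case (a), that identity gives
$\norm{\bar g_k-\nabla f(\bar y_k)}\le2L_g\delta=\epsilon/2$. In case (b), note
that $\E_z[z]=\bar y_k$ and
$\E_z\norm{z-\bar y_k}^2=\E_J\norm{y_J-\bar y_k}^2+\delta^2\E\norm w^2\le2\delta^2$.
The linear term in the Taylor expansion of $\nabla f$ at $\bar y_k$ therefore
has mean zero, and
\begin{align*}
  \norm{\bar g_k-\nabla f(\bar y_k)}
  \le\frac{L_H}2\,\E_z\norm{z-\bar y_k}^2\le L_H\delta^2=\frac\epsilon2.
\end{align*}
In both cases, Theorem~\ref{thm:main} with accuracy $\epsilon/2$ gives
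$\E\norm{\nabla f(\bar y_{k_{\rm out}})}\le\epsilon$. Substituting the stated
values of $\delta$ in its query counts gives the two rates.
\end{proof}

\end{document}
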